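\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Who Gains from Undercutting? A Short Proof of Premium Selection and Level Indeterminacy in Symmetric Three-Outcome Order Books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zang, Andrade, and Nakajima (2026) study a three-outcome prediction market in which makers pay a fixed cost per order book and traders with log-concave valuations buy one claim while selling another.
When that cost is below a book's share of peak revenue, their theorem classifies the symmetric quote configurations that withstand entry: the premium is unique, but the common level of the quotes is free.
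We give a simpler proof of the full theorem.
Its main step, excluding every entrant at the break-even premium, becomes one subtraction.
Entry cannot raise the market's total revenue, and it cannot lower the revenue of a book on an outcome that the entrant leaves alone.
What remains is at most the entrant's posting cost.
The proof takes no derivatives and needs no case analysis of which quotes the entrant wins or ties.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction market is useful because its prices can be read as probabilities.
On a central limit order book (CLOB) with three outcomes, this reading meets a difficulty.
A trader who prefers one outcome to another buys the first claim and sells the second, so what she pays is a difference of quotes.
She would pay the same if every quote were a cent higher.

\citet{zang2026} show that competition among makers need not remove this freedom.
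In their model, every symmetric configuration that withstands entry charges the same premium, and these configurations form a segment along which all quotes move together.
This is their Theorem~1, the one result of that paper stated as a theorem, and it is the result we reprove.

The difficulty lies in partial entry.
An entrant may quote on any set of outcomes, and on each it may beat, match, or lose to the standing ask and the standing bid.
The original proof asks \emph{how much the entrant earns in each trading direction}.
It treats four cases (winning the ask only, the bid only, both, or tying), differentiates a single-leg revenue curve to handle the first two, and then charges the directional bounds to the entrant's books.
We ask instead \emph{how much is left once the other outcomes have been paid}.

\paragraph{Contributions.}
At the break-even premium, each of the three standing books earns its posting cost $\kappa$.
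New quotes can only make trades cheaper, which has two effects.
Total revenue stays at most $3\kappa$, because break-even lies on the rising part of the revenue curve.
A book on an outcome that the entrant skips still earns at least $\kappa$, because it keeps its margins and loses no volume.
An entrant on $r$ outcomes therefore earns at most
$$
3\kappa-(3-r)\kappa=r\kappa,
$$
which is no more than it pays to post.
This replaces the differentiation, the four cases, and the charging argument.
The remaining steps were already short, and we follow the original ideas there.
We keep the original restriction to symmetric standing quotes, add no hypothesis, and invoke no lemma of \citet{zang2026}.

\S\ref{sec:related} reviews earlier work, \S\ref{sec:market} describes the market, and \S\ref{sec:entry} states the theorem.
The complete proof is in the appendix.

\section{Background and Related Work}
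\label{sec:related}

The argument draws on three lines of work, which supply the model, an externality, and an accounting device.

\paragraph{Prediction-Market Order Books.}
The model and the theorem are due to \citet[\S5.1--5.2]{zang2026}, and their Appendix~A.11 contains the only earlier proof we know of.
We take from it the revenue of a symmetric book, the proportional undercut that removes high premia, and the calculation for translated quotes.
Our departure is the replacement of its third step, the bound on an arbitrary entrant.

\paragraph{Pricing of Complements.}
The two legs of a trade are perfect complements.
The observation that a price cut on one complement benefits the seller of the other goes back to \citet{cournot1838}.
\citet{babaioff2016} study sellers at the vertices of a graph whose edges are buyers of pairs; in that language, the six best quotes here form a six-cycle.
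For two sellers, \citet[Lemma~2.2]{babaioff2017} show that the equilibrium divisions of a given total price form a convex set.
These papers concern Nash pricing by a fixed set of sellers, whereas we use Cournot's externality to bound an entrant.

\paragraph{Contestable Markets.}
Stability against an entrant who takes standing prices as given is the sustainability notion of \citet{panzar1977} and \citet{baumol1982}.
The closest antecedent of our subtraction is \citet{faulhaber1975}.
When a firm breaks even, a group of services pays no more than its stand-alone cost exactly when the other services cover their incremental cost.
We make the same passage to the complementary group, applied to revenues \emph{after} entry.
Complementarity is what ensures that the other group still covers its cost.

\section{Market and Information Structure}
\label{sec:market}

We restate the three-outcome model of \citet{zang2026}, dropping their superscript $(3)$.
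Claim $X_i$ pays one dollar if outcome $i\in\{1,2,3\}$ occurs.
A shock of size $\sigma\in(0,\tfrac23)$ favors a uniformly random outcome.
The favored claim and each of the other two claims are then worth, respectively,
$$
\mu_F=\tfrac13+\sigma,\qquad \mu_U=\tfrac13-\tfrac\sigma2>0.
$$

\subsection{Timing}

\noindent\emph{$t=0$: quoting.}
Risk-neutral makers commit to books at a cost of $\kappa$ each.
A \emph{book} is an ask $A=\mu_F+a$ together with a bid $B=\mu_U-b$ on a single outcome, and $a,b$ are its \emph{margins}.
Quotes must be \emph{pickoff-proof}, meaning $a,b\ge0$, and \emph{feasible}, meaning $0\le B\le A\le1$.
We call a book with both properties \emph{admissible}; equivalently,
\begin{equation}
\label{eq:admissible}
0\le a\le1-\mu_F,\qquad 0\le b\le\mu_U.
\end{equation}

\smallskip
\noindent\emph{$t=1$: trading.}
The shock is realized.
Informed traders gain nothing from admissible quotes and trade with an automated market maker instead.
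Tail-demand traders then arrive, and they use the CLOB whenever its price is acceptable to them.
Under this firm-quote priority, the automated maker does not enter any book's payoff.

\smallskip
\noindent\emph{$t=2$: settlement.}
The outcome is revealed and the claims are paid.

\subsection{Participants and Information}

A tail-demand trader wants one unit of a \emph{switch} $k\to j$, which buys $X_k$ and sells $X_j$.
Each leg goes to the best posted quote, with ties divided evenly.
Write $A_i,B_i$ for the best quotes on outcome $i$ and $a_i,b_i$ for their margins.
The switch costs
$$
A_k-B_j=\tfrac32\sigma+a_k+b_j,
$$
and $a_k+b_j$ is its \emph{premium}.
Direction $k\to j$ is live when $k$ is favored, and it then carries a trader mass $z/2>0$.

\begin{assumption}[Tail demand]
\label{ass:tail}
On every live direction, valuations $m$ have the same continuously differentiable, log-concave density on $[-M,M]$, where $M=\mu_F+\mu_U$.
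The density peaks at $\tfrac32\sigma$ and decreases strictly away from the peak.
\end{assumption}

For $s\ge0$, put
$$
H(s)=\Pr\big(m\ge\tfrac32\sigma+s\big),\qquad \Phi(s)=z\,s\,H(s).
$$
The tail $H$ is continuous.
It decreases strictly until it reaches zero, at a point $\bar y\le M-\tfrac32\sigma=1-\mu_F$.

\begin{assumption}[Viability]
\label{ass:viable}
$0<3\kappa<\sup_{s\ge0}\Phi(s)$.
\end{assumption}

This is clause~(ii) of Assumption~4 in \citet{zang2026}.
Their other two clauses bound the automated maker's fee and the break-even premium.
The proof needs nothing from them beyond $\sigma<\tfrac23$, which they imply.

\section{Three-Outcome Entry}
\label{sec:entry}

\subsection{Revenue and the Break-Even Premium}

\paragraph{Revenue.}
Direction $k\to j$ is live with probability $\tfrac13$, so its expected volume is $\tfrac z6H(a_k+b_j)$.
Each unit earns, in expectation, $A_k-\mu_F=a_k$ on the ask leg and $\mu_U-B_j=b_j$ on the bid leg.
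In particular, no book has negative expected revenue.
The books on outcome $i$ together earn
\begin{equation}
\label{eq:outcome}
R_i=\frac z6\sum_{j\ne i}\Big[a_iH(a_i+b_j)+b_iH(a_j+b_i)\Big].
\end{equation}
Adding the two legs of each direction gives
\begin{equation}
\label{eq:total}
R_1+R_2+R_3=\frac16\sum_{k\ne j}\Phi(a_k+b_j),
\end{equation}
where the sum runs over the six ordered pairs.

\paragraph{Free Entry.}
We use one outside fact: a continuously differentiable log-concave density on an interval has a log-concave survival function \citep{prekopa1973,bagnoli2005}.
It makes $\log\Phi(s)=\log z+\log s+\log H(s)$ strictly concave on $(0,\bar y)$.
Since $\Phi$ is continuous and vanishes at $0$ and from $\bar y$ onward, it rises strictly from zero to a unique maximum at some $s^\ddagger<\bar y$.
By Assumption~\ref{ass:viable}, the equation $\Phi(s)=3\kappa$ thus has a smallest root $s^*$, and
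\begin{equation}
\label{eq:root}
\Phi(s^*)=3\kappa,\qquad
0<s^*<s^\ddagger<\bar y\le1-\mu_F,\qquad
\Phi\text{ is strictly increasing on }[0,s^\ddagger].
\end{equation}

\subsection{The Premium and the Level}

\begin{definition}[Contestable entry stability]
\label{def:stable}
A configuration of posted, or \emph{active}, books is \emph{contestably entry-stable} if
(a)~each outcome has a book,
(b)~each book has expected revenue at least $\kappa$, and
(c)~no outside maker obtains strictly positive expected profit by adding finitely many admissible books to the standing ones.
\end{definition}

A configuration is \emph{symmetric} if its best margins do not depend on the outcome, so that $a_i=m_a$ and $b_i=m_b$ for all $i$.
Every switch then has premium $s_{\mathrm{eff}}=m_a+m_b$, and~\eqref{eq:outcome} gives $R_i=\tfrac13\Phi(s_{\mathrm{eff}})$.
An entrant's quotes need not be symmetric.
To \emph{translate} a book by $c$ is to add $c$ to its ask and its bid.
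The \emph{common gauge} is the family of translations applied to all active books at once.

\begin{theorem}[\citealp{zang2026}, Theorem~1]
\label{thm:main}
In the market of \S\ref{sec:market}, under Assumptions~\ref{ass:tail} and~\ref{ass:viable}, a symmetric configuration is contestably entry-stable if and only if it has exactly one book on each outcome, with feasible quotes
$$
A_i=\tfrac13+\sigma+m_a,\qquad B_i=\tfrac13-\tfrac\sigma2-m_b,\qquad
m_a,m_b\ge0,\qquad m_a+m_b=s^*.
$$
Each such configuration has the following properties.

\smallskip
\noindent(i) \emph{(Premium.)}
All books make zero expected profit, and $s_{\mathrm{eff}}=s^*$, the smallest root of $\Phi(s)=3\kappa$, which lies on the increasing branch of $\Phi$.

\smallskip
\noindent(ii) \emph{(Invariance.)}
An admissible common translation by $c$ replaces $(m_a,m_b)$ with $(m_a+c,\,m_b-c)$.
It preserves their sum, all switch prices, all volumes, and the expected profit of each book.

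\smallskip
\noindent(iii) \emph{(Level.)}
The admissible common translations form the nondegenerate interval
$$
m_b-\min\{s^*,\mu_U\}\;\le\;c\;\le\;m_b,
$$
and they generate all symmetric stable configurations.
Competition thus determines the quotes only up to the common gauge, and it does not determine the displayed level $\tfrac12(A_i+B_i)$.
A nonzero admissible translation of just one or two books is not an invariance: it changes switch prices and volumes, and it can change routing and profits.
\end{theorem}

The two directions of the classification rest on different entrants.
Above $s^*$, a maker who undercuts on all three outcomes takes the market's whole revenue and can choose its quotes so that this exceeds $3\kappa$.
At $s^*$, undercutting cannot enlarge that revenue, so a profitable entrant would have to draw some of it away from the outcomes it does not quote.
But those books sell complements of the entrant's legs, and its price cuts can only help them.
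The level stays free because each book trades as much at its ask as at its bid in expectation, so moving margin from one side to the other costs it nothing.
The proof is in~\S\ref{app:proof}.

\section{Conclusion and Open Directions}
\label{sec:conclusion}

Stability at the break-even premium follows from two facts: volume does not fall when the premium falls, and no lower premium yields more revenue.
Log-concavity serves only to place $s^*$ on the rising part of the revenue curve.
Like the original theorem, the result covers symmetric standing quotes, switch-only demand, and entrants who take standing quotes as fixed.
It does not classify asymmetric standing configurations or the equilibria of a game in which incumbents can respond, and both are natural next questions.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
\noindent\emph{Step 1: the stated configurations are stable.}
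Take one book per outcome with $m_a+m_b=s^*$.
Each earns $\tfrac13\Phi(s^*)=\kappa$.
Let an entrant post books on a set $S$ of outcomes, which costs at least $|S|\kappa$.
The best margins after entry satisfy $a_i\le m_a$ and $b_i\le m_b$, with equality for $i\notin S$.
Every premium therefore lies in $[0,s^*]$, where $\Phi\le3\kappa$ and $H\ge H(s^*)$.
So~\eqref{eq:total} gives $R_1+R_2+R_3\le3\kappa$, and~\eqref{eq:outcome} gives $R_i\ge\tfrac z3s^*H(s^*)=\kappa$ for $i\notin S$.
The entrant's revenue is thus at most
$$
\sum_{i\in S}R_i\;\le\;3\kappa-(3-|S|)\kappa\;=\;|S|\kappa,
$$
and entry is not profitable.

\smallskip
\noindent\emph{Step 2: there are no others.}
Take a symmetric stable configuration with $N\ge3$ books and premium $s=m_a+m_b$.
Suppose $s>s^*$.
By~\eqref{eq:root}, some $p\in(s^*,s)$ has $\Phi(p)>3\kappa$.
Let an entrant post margins $\tfrac ps(m_a,m_b)$ on all three outcomes; these are admissible by~\eqref{eq:admissible}.
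Every standing quote with a positive margin is strictly beaten, so the standing books earn nothing.
The entrant collects all of $\Phi(p)$ at cost $3\kappa$, contradicting stability.

Hence $s\le s^*$.
Since every standing book covers its cost,
$$
3\kappa\;\le\;N\kappa\;\le\;\Phi(s)\;\le\;\Phi(s^*)\;=\;3\kappa.
$$
Thus $N=3$, and $s=s^*$ by strict monotonicity.
With Step~1, this gives the classification and~(i).

\smallskip
\noindent\emph{Step 3: translations.}
A common translation sends $(m_a,m_b)$ to $(m_a+c,\,m_b-c)$.
It fixes every premium, and hence every switch price, every volume, and each book's revenue $\tfrac13\Phi(s^*)$.
This is~(ii).

Because $s^*<1-\mu_F$, a split of $s^*$ satisfies~\eqref{eq:admissible} exactly when its bid margin lies in $[0,\min\{s^*,\mu_U\}]$, an interval of positive length.
Letting $m_b-c$ range over this interval gives the stated range of $c$ and reaches every admissible split.
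The midpoint of each book moves by $c$.

Finally, translate only some of the books by an admissible $c\ne0$, including book $k$ but not book $j$.
The premia of $k\to j$ and $j\to k$ become $s^*+c$ and $s^*-c$.
Both prices change, and so do both volumes, since $H$ is nonincreasing and is strictly decreasing near $s^*$.
Routing can change: against a rival posting the old quotes on outcome $k$, book $k$ now wins one side and loses the other, where before it would have split both.
Profits can change: if $(m_a,m_b)=(s^*,0)$, then $c<0$, and book $j$ earns only on its ask.
That ask keeps its margin and strictly loses volume, so $R_j<\kappa$.
This completes~(iii).
\end{proof}

\end{document}
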